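\documentclass{amsart}
\usepackage{amssymb,mathtools,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{maintheorem}[theorem]{Main Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\bin}{bin}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Nearly Optimal Polyhedral Encodings of Neural Network Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bienstock, Mu\~noz and Pokutta showed that all training problems with a given architecture and sample size are approximately encoded by the faces of one polytope. Its size is $O(Dq^{N+n+m})$, where $D$ is the sample size, $N$ is the number of parameters, $n$ and $m$ are the input and output dimensions, and $q$ is of the order of the Lipschitz constant divided by the accuracy. In this work we replace this product by a sum: up to logarithmic factors, size $D+q^N+q^{n+m}$ suffices for faces with the same projections. A second construction lowers the exponent $N+n+m$ to $\max\{N,(N+n+m)/3\}$. We prove unconditionally that this exponent is the best possible for Lipschitz architectures, and that the sum is optimal up to logarithmic factors when $N\ge n+m$ and the sample is not too small. For common feed-forward networks, if a face is only asked to solve its training problem, we lower the exponent further to $N/2$.
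\end{abstract}

\maketitle

\section{Introduction}

Training a neural network amounts to solving an \emph{empirical risk minimization problem (ERM)}
\begin{equation}\label{eq:erm}
\min_{\phi\in\Phi}\ \frac1D\sum_{d=1}^D \ell(f(\hat x^d,\phi),\hat y^d),
\end{equation}
given an architecture $f$ with parameter space $\Phi$, a loss function $\ell$ and a sample $(\hat x^d,\hat y^d)_{d=1}^D$. We use the normalization $\Phi\subseteq[-1,1]^N$, $\hat x^d\in[-1,1]^n$ and $\hat y^d\in[-1,1]^m$, and we write $p=n+m$.

Although \eqref{eq:erm} is not convex, it has a polyhedral structure. Let $\cL$ be the Lipschitz constant of the loss as a function of the parameters and the data, and let $q$ be $2\cL/\epsilon$ rounded up to a power of two. The main theorem of Bienstock, Mu\~noz and Pokutta \cite[Main Theorem 3.1]{BMP} gives a polytope with
\begin{equation}\label{eq:old}
O(D\cdot q^N\cdot q^{p})
\end{equation}
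variables and constraints that does not depend on the data. The binary digits of a sample select one of its faces, and a linear program over that face solves \eqref{eq:erm} within $2\epsilon$.

In this work we ask how large such a polytope has to be. We show that the three factors in \eqref{eq:old} can be added instead of multiplied, and we determine the optimal exponent of $q$.

\subsection{Related Work}

We know of no improvement of \eqref{eq:old}; see \cite{survey} for a survey of polyhedral methods in Deep Learning. Most work on the complexity of training concerns a single sample. For one hidden layer of $w$ ReLUs, \cite{ABMM} gives an exact algorithm with running time $2^wD^{nw}\poly(D,n,w)$, and \cite{GKMR} studies approximate training in time exponential in $1/\epsilon$. Exact training is NP-hard even in fixed dimension \cite{FH}.

Lower bounds on the size of linear programs usually come from the factorization theorem of \cite{Yan} or from counting \cite{Rot,BHKL}, and we use both methods. The limits of the treewidth technique behind \eqref{eq:old} are studied in \cite{FMP}. Recently, \cite{PP} derived exponential lower bounds for approximate formulations from shifted inner products of sign vectors. Our Lemma~\ref{lem:signs} concerns matrices of the same kind. We prove it by a different argument, since we need a bound that is almost equal to the number of vertices.

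Our constructions use several known devices. These are the inequalities of \cite{McC} for products, the simulation of circuits by linear programs with binary inputs \cite{Val,ABTW}, the verification of memory accesses by sorting \cite{GS}, and the bit extraction technique for neural networks \cite{BMM,BHLM}. Sorting networks were used for extended formulations in \cite{Goe}. Section~\ref{sec:nn} relies on the calculus of differences of convex functions \cite{Har}, which has been applied to training in \cite{TKF}. It combines their proximal regularization \cite{HU} with the idea, from \cite{Dud}, that a net of mesh $\sqrt\epsilon$ describes a convex body within $\epsilon$.

\subsection{Contribution}

The \emph{size} of a linear system is its number of variables and constraints. In this overview $N$ and $p$ are fixed, and a tilde hides powers of $\log q$. Table~\ref{tab} summarizes the results.

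\subsubsection{Polyhedral encodings of general ERM problems}\hfill

\paragraph{\emph{Size of the polytope}}
We construct a polytope of size $\tilde O(D+q^N+q^p)$. Its faces are selected by the same digits as those of \cite{BMP}, have exactly the same projections onto parameters and losses, and give the same guarantee. A second polytope has size $\tilde O(Dq^\alpha)$, where
\[
\alpha\doteq\max\{N,(N+p)/3\}.
\]

\paragraph{\emph{The convex hull of all problems}}
The polytope of \cite{BMP} also projects onto the convex hull of all discretized training problems. Our two polytopes do not, and training does not require it. We recover this property with size $\tilde O(q^N+Dq^p)$, up to an error $\epsilon$ in the losses. We also give exact versions of larger size.

\paragraph{\emph{Optimality}}
The exponent $\alpha$ cannot be lowered for any $N$ and $p$. If $N\ge p$, as for fully-connected networks, the worst-case size is $\tilde\Theta(D+q^N)$ as soon as $D$ exceeds a power of $\log q$. These statements use no complexity assumption.

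\subsubsection{Results for common network architectures}
For fully-connected, convolutional and residual networks with the usual activations and losses, we lower the dependence on the accuracy from $\epsilon^{-(N+p)}$ to $\epsilon^{-N/2}$. Here a face is only required to solve \eqref{eq:erm}. The same bound holds for the running time of a training algorithm.

\begin{table}[ht]
\centering\small
\caption{Sizes of data-independent polytopes. In the last row $k$ is the depth and $\Delta$ the maximum in-degree, and factors polynomial in the network size and $\log(1/\epsilon)$ are omitted.}\label{tab}
\begin{tabular}{llll}
\hline
Architecture & Size in \cite{BMP} & This work & Lower bound\\
\hline\hline
Lipschitz, $N\ge p$ & $Dq^{N+p}$ & $\tilde O(D+q^N)$ & $\tilde\Omega(D+q^N)$\\
Lipschitz, $N<p$ & $Dq^{N+p}$ & $\tilde O(\min\{D+q^p,Dq^\alpha\})$ & $\tilde\Omega(D+q^\alpha)$\\
Feed-forward & $D(m\Delta^{O(k^2)}/\epsilon)^{N+p}$ & $D(m\Delta^{O(k)}/\sqrt\epsilon)^{N}$ & \\
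\hline
\end{tabular}
\end{table}

Section~\ref{sec:prelim} fixes the discretization and defines encodings. Section~\ref{sec:upper} contains the constructions and Section~\ref{sec:lower} the lower bounds. Feed-forward networks are treated in Section~\ref{sec:nn}, and Section~\ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Let $[D]\doteq\{1,\dots,D\}$ and $t_+\doteq\max\{t,0\}$. Distances and Lipschitz constants refer to the infinity norm unless another norm is indicated. We write a data point as $z=(x,y)\in[-1,1]^p$, a sample as $\hat Z=(\hat z^d)_{d=1}^D$, and
\[
F(\phi,z)\doteq\ell(f(x,\phi),y).
\]
As in \cite{BMP}, our only assumption is that $F$ is $\cL$-Lipschitz on $\Phi\times[-1,1]^p$. For $0<\epsilon\le\cL$ let $\nu\doteq\lceil\log_2(2\cL/\epsilon)\rceil$ and $q\doteq2^\nu$, so that $2\cL/q\le\epsilon$.

\subsection{Discretization}

Partition $[-1,1]$ into $q$ intervals of length $2/q$, each containing its left endpoint. Products of these intervals are called \emph{cells}. For $z\in[-1,1]^p$ let $\tilde z$ be the lower corner of its cell. The \emph{digits} $\bin(z)\in\{0,1\}^{p\nu}$ are defined by
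\begin{equation}\label{eq:digits}
\tilde z_i=-1+2\sum_{h=1}^{\nu}2^{-h}\bin(z)_{i,h}.
\end{equation}
Let $Z^\epsilon$ be the set of the $q^p$ lower corners, and let $\tilde z^d$ be the corner belonging to $\hat z^d$. The set $\Phi^\epsilon$ consists of one point of $\Phi$ from every cell of $[-1,1]^N$ that meets $\Phi$, the lower corner whenever possible. We regard it as given. If $\Phi$ is closed under rounding, this is the discretization of \cite{BMP}.

We use two \emph{tables} $T$ on $\Phi^\epsilon\times Z^\epsilon$. One is $F$ itself. The other is the rounded table $\bar F$, where $\bar F(\psi,z)$ is a multiple of $\epsilon/2$ nearest to the value of $F(\psi,\cdot)$ at the center of the cell of $z$. Any two values of $F$ differ by at most $2\cL\le q\epsilon$, and so
\begin{equation}\label{eq:range}
\bar F(\psi,z)\in\min\bar F+\tfrac\epsilon2\{0,1,\dots,2q+1\}.
\end{equation}

\begin{lemma}\label{lem:round}
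Let $T\in\{F,\bar F\}$ and let $\hat Z$ be a sample. The sets $\{(T(\psi,\tilde z^d))_d:\psi\in\Phi^\epsilon\}$ and $\{(F(\phi,\hat z^d))_d:\phi\in\Phi\}$ are at Hausdorff distance at most $2\epsilon$. Every $\psi\in\Phi^\epsilon$ minimizing $\sum_dT(\psi,\tilde z^d)$ solves \eqref{eq:erm} within $2\epsilon$.
\end{lemma}

\begin{proof}
If $\psi\in\Phi^\epsilon$ lies in the cell of $\phi\in\Phi$, then for every $z$
\[
|T(\psi,\tilde z)-F(\psi,z)|\le\epsilon_1,\qquad|T(\psi,\tilde z)-F(\phi,z)|\le\epsilon_2,
\]
where $(\epsilon_1,\epsilon_2)$ is $(\epsilon,\epsilon)$ for $T=F$ and $(3\epsilon/4,5\epsilon/4)$ for $T=\bar F$. This gives the first claim. For the second, apply the left inequality to the minimizer and the right one to an arbitrary $\phi\in\Phi$, and use $\epsilon_1+\epsilon_2=2\epsilon$.
\end{proof}

\subsection{Encodings}

Consider a polytope $P$ whose variables include $b^1,\dots,b^D\in[0,1]^{p\nu}$, $\phi\in\R^N$ and $L\in\R^D$. For a sample $\hat Z$, let $\cF_{\hat Z}$ be the set of points of $P$ with $b^d=\bin(\hat z^d)$ for all $d$. This is a face of $P$, because it is defined by making valid inequalities tight.

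\begin{definition}\label{def:enc}
The polytope $P$ is an \emph{$\epsilon$-encoding} of $F$ for sample size $D$ if, for every sample $\hat Z$, the set $\proj_L(\cF_{\hat Z})$ is at Hausdorff distance at most $2\epsilon$ from $\conv\{(F(\phi,\hat z^d))_{d}:\phi\in\Phi\}$.
\end{definition}

The faces in \cite[Section 3.3]{BMP} project onto $\conv\{(\psi,(F(\psi,\tilde z^d))_d):\psi\in\Phi^\epsilon\}$. By Lemma~\ref{lem:round}, the polytope constructed there is an $\epsilon$-encoding.

\subsection{Linear systems with binary inputs}

A \emph{gadget} is a linear system in some input variables and some new variables, among which are its outputs. It \emph{computes} a map on a set of admissible inputs if, for each such input, it has exactly one solution and the outputs equal the value of the map. Nothing is required for other inputs. Gadgets can be composed, and their sizes add up. We always include bounds on the new variables that are wide enough for all admissible inputs, so our systems define polytopes. The following facts are known \cite{McC,Val,ABTW}.

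\begin{lemma}\label{lem:gates}
The product $sv$ of a bit $s$ and a real number $v\in[-U,U]$ is computed by a gadget of size $O(1)$. A Boolean circuit with $g$ gates is computed by a gadget of size $O(g)$. In particular, the unit vector in $\{0,1\}^{2^h}$ indexed by $a\in\{0,1\}^h$ is computed from $a$ with size $O(2^h)$.
\end{lemma}

\begin{proof}
The only solution of $|t|\le Us$, $|t-v|\le U(1-s)$ is $t=sv$. Conjunction is a product and negation is affine. A binary tree of conjunctions produces the unit vector.
\end{proof}

\section{Approximation to ERM via smaller data-independent polytopes}\label{sec:upper}

Both constructions start from the system
\begin{equation}\label{eq:base}
b^d\in[0,1]^{p\nu}\quad(d\in[D]),\qquad\lambda\ge0,\qquad\sum_{\psi\in\Phi^\epsilon}\lambda_\psi=1,\qquad\phi=\sum_{\psi\in\Phi^\epsilon}\lambda_\psi\psi.
\end{equation}
To it we attach a gadget which, when $b^d=\bin(\hat z^d)$ for all $d$, computes
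\begin{equation}\label{eq:goal}
L_d=\sum_{\psi\in\Phi^\epsilon}\lambda_\psi T(\psi,\tilde z^d),\qquad d\in[D].
\end{equation}
The formulation of \cite{BMP} has a variable for every triple $(d,\psi,z)$. We describe two ways of avoiding these variables.

\subsection{Sharing one table among all data points}

The right-hand side of \eqref{eq:goal} is one of $q^p$ linear functions of $\lambda$, and these functions do not depend on $d$. It suffices to define them once and to deliver the correct one to each data point.

\begin{lemma}\label{lem:route}
Let $h\ge1$ and $K=2^h$. There is a gadget of size $O((D+K)h^3)$ which, from real numbers $v_a\in[-U,U]$, $a\in\{0,1\}^h$, and from $b^1,\dots,b^D\in\{0,1\}^h$, computes $L_d=v_{b^d}$ for all $d\in[D]$.
\end{lemma}

\begin{proof}
By splitting $[D]$ into $\lceil D/K\rceil$ groups, we may assume $D\le K$. Introduce variables $L_d\in[-U,U]$ and form the at most $2K$ records $(a,v_a)$ and $(b^d,L_d)$. Each consists of a binary key and a real value.

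Sort the records by key with Batcher's network \cite{Bat}, which has $O(Kh^2)$ comparators. A comparator uses $O(h)$ gates to compute the bit $s$ indicating that its two keys are out of order. It then applies
\[
(t,t')\mapsto\bigl(t+s(t'-t),\ t'-s(t'-t)\bigr)
\]
to each pair of key bits and to the pair of values. By Lemma~\ref{lem:gates} this has size $O(h)$. Finally, for every two consecutive records of the sorted list, with values $t$ and $t'$, compute the bit $s$ indicating that their keys are equal, and require the product $s(t-t')$ to be zero.

For admissible inputs and any choice of $L$, all other variables are uniquely determined. The final requirements hold if and only if records with equal keys have equal values, that is, if and only if $L_d=v_{b^d}$ for all $d$.
\end{proof}

\subsection{Compressing the table}

If $p>N$, even $q^p$ variables may be too many. In that case we store many entries of the table in a single coefficient. A ReLU network can unpack such a coefficient \cite{BMM}, but a linear system can only bound the output of a ReLU from below. We therefore store a second number that forces all these bounds to be tight.

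\begin{lemma}\label{lem:extract}
For every $w\ge1$ there are a map $\kappa:\{0,1\}^w\to\mathbb Q^2$ and a gadget of size $O(w)$ that computes $\beta$ from $\kappa(\beta)$.
\end{lemma}

\begin{proof}
On input $(W_1,W_2)$ the gadget consists of $r_1=W_1$, the constraints
\[
u_j\ge(3r_j-1)_+,\qquad v_j\ge(3r_j-2)_+,\qquad r_{j+1}=4(r_j-u_j+v_j)\qquad(j\in[w]),
\]
and $\sum_j64^{-j}(u_j+v_j)\le W_2$. Its outputs are the differences $u_j-v_j$.

Given $\beta$, let $r_j^*=\sum_{i\ge j}4^{j-i}\beta_i$, $u_j^*=(3r_j^*-1)_+$ and $v_j^*=(3r_j^*-2)_+$. Since $r_j^*\in[\beta_j,\beta_j+1/3]$, we have $u_j^*-v_j^*=\beta_j$. Hence these values are a solution for the input
\[
\kappa(\beta)\doteq\Bigl(r_1^*,\ \sum_j64^{-j}(u_j^*+v_j^*)\Bigr).
\]

Take any solution for this input. Let $\delta_j=|r_j-r_j^*|$, and let $s_j\ge0$ be the total amount by which $u_j$ and $v_j$ exceed their lower bounds. The function $(3r-1)_+-(3r-2)_+$ is $3$-Lipschitz, so $\delta_{j+1}\le16\delta_j+4s_j$, while $\delta_1=0$. Put $\delta=\sum_{j\le w}64^{-j}\delta_j$ and $s=\sum_{j\le w}64^{-j}s_j$. Then $\delta\le\delta/4+s/16$, which means $\delta\le s/12$. Moreover $u_j+v_j\ge u_j^*+v_j^*-6\delta_j+s_j$, and therefore
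\[
W_2\ge\sum_j64^{-j}(u_j+v_j)\ge W_2-6\delta+s\ge W_2+s/2.
\]
Thus $s=\delta=0$, and the solution is unique.
\end{proof}

\begin{lemma}\label{lem:lookup}
Let $K=2^h$. Every map $c:\{0,1\}^h\to\{0,1\}^w$ is computed by a gadget of size $O(w+(Kw)^{1/3})$.
\end{lemma}

\begin{proof}
Let $t=\max\{w,(Kw)^{1/3}\}$, so that $1\le t/w\le K$. Let $K_3$ be the largest power of two not exceeding $t/w$. Write $K=K_1K_2K_3$ with powers of two
\[
K_1,K_2\le\sqrt{2K/K_3}\le\sqrt{4Kw/t}\le2t.
\]
Split the input accordingly as $(a_1,a_2,a_3)$, and compute the corresponding unit vectors $e^1,e^2,e^3$. Let $\beta(i,j)\in\{0,1\}^{K_3w}$ be the concatenation of the strings $c(i,j,l)$ over all $K_3$ values of $l$. Then
\[
\kappa(\beta(a_1,a_2))=\sum_{i}e^1_i\Bigl(\sum_j\kappa(\beta(i,j))\,e^2_j\Bigr).
\]
The inner sums are linear in $e^2$, so this takes $2K_1$ products. Lemma~\ref{lem:extract} recovers $\beta(a_1,a_2)$ with size $O(K_3w)$, and $K_3w$ products with entries of $e^3$ select the block $c(a_1,a_2,a_3)$. Since $K_3w\le t$, the total size is $O(t)$.
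\end{proof}

\subsection{The polytopes and their data-dependent faces}

We can now state our main result. Its implied constants are absolute.

\begin{maintheorem}\label{thm:main}
For every sample size $D$ there are $\epsilon$-encodings $P_1$ and $P_2$ of $F$ with the following properties.
\begin{enumerate}[(a)]
\item The size of $P_1$ is $O\bigl(q^N+(D+q^{p})(p\log q)^3\bigr)$. The size of $P_2$ is $O(Dq^{\alpha}\log q)$, where $\alpha=\max\{N,(N+p)/3\}$.
\item Each is built from at most $q^{N+p}$ evaluations of $\ell$ and $f$. For $P_1$, the number of further operations is $O(q^{N+p}+Nq^N)$ plus a constant multiple of its size.
\item For every sample $\hat Z$, the face $\cF_{\hat Z}$ obtained by substituting its digits is a simplex. In the variables $(\phi,L)$, its vertices are
\[
\bigl(\psi,\,T(\psi,\tilde z^1),\dots,T(\psi,\tilde z^D)\bigr),\qquad\psi\in\Phi^\epsilon,
\]
where $T=F$ for $P_1$ and $T=\bar F$ for $P_2$.
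\item At every vertex of $\cF_{\hat Z}$ that minimizes $\frac1D\sum_dL_d$, the vector $\phi$ belongs to $\Phi$ and solves \eqref{eq:erm} within $2\epsilon$.
\end{enumerate}
\end{maintheorem}

\begin{proof}
The polytope $P_1$ consists of \eqref{eq:base}, the equations
\begin{equation}\label{eq:v}
v_{\bin(z)}=\sum_{\psi}\lambda_\psi F(\psi,z),\qquad z\in Z^\epsilon,
\end{equation}
and the gadget of Lemma~\ref{lem:route} with $h=p\nu$ and $U=\max_{\Phi^\epsilon\times Z^\epsilon}|F|$. It has the stated size. The equations \eqref{eq:v} have $O(q^{N+p})$ coefficients, the equations in \eqref{eq:base} have $O(Nq^N)$, and every other constraint has $O(1)$.

For $P_2$, use \eqref{eq:range} to write
\[
\bar F(\psi,z)=\min\bar F+\frac\epsilon2\sum_{j=0}^{\nu+1}2^jc_{\psi,j}(z),\qquad c_{\psi,j}(z)\in\{0,1\}.
\]
For each $d$, attach to \eqref{eq:base} the gadget of Lemma~\ref{lem:lookup} that computes the $w\le(\nu+2)q^N$ bits $c_{\psi,j}(\tilde z^d)$ from $b^d$. Then compute the $w$ products $c_{\psi,j}(\tilde z^d)\lambda_\psi$, and define $L_d$ as the affine function of them given by \eqref{eq:goal}. The size per data point is $O(w+(q^pw)^{1/3})=O(\nu q^\alpha)$. This proves (a) and (b).

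In both polytopes, once the digits are fixed, every $\lambda$ in the standard simplex extends to exactly one solution, and this solution satisfies \eqref{eq:goal}. So the projection of $\cF_{\hat Z}$ onto $\lambda$ is an affine bijection onto the simplex, which proves (c). Part (d) and the encoding property follow from (c) and Lemma~\ref{lem:round}.
\end{proof}

\begin{remark}
The coefficients of $P_1$ are grid coordinates, values of $F$, and small multiples of $1$ and $U$. Those of $P_2$ are long: the numbers $\kappa(\beta)$ have $O(q^\alpha\log q)$ bits.
\end{remark}

\subsection{The convex hull of all training problems}

For a table $T$ define
\[
S^\epsilon_T\doteq\{(z^1,\dots,z^D,\psi,L):z^d\in Z^\epsilon,\ \psi\in\Phi^\epsilon,\ L_d=T(\psi,z^d)\}.
\]
The polytope of \cite{BMP} projects onto $\conv(S_F^\epsilon)$. We show that this set, too, can be approximated without multiplying $q^N$ by anything. Let $z^d$ be the affine function of $b^d$ given by \eqref{eq:digits}, and let $\pi$ be the projection onto $(z^1,\dots,z^D,\phi,L)$.

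\begin{proposition}\label{prop:hull}
\begin{enumerate}[(a)]
\item Adding $O(D(pq)^p)$ variables and constraints to $P_1$ gives a polytope $P$ with
\[
\conv(S_F^\epsilon)\subseteq\pi(P)\subseteq\conv(S_F^\epsilon)+\bigl(\{0\}\times[-\epsilon,\epsilon]^D\bigr).
\]
\item If $\bar F$ is used in \eqref{eq:v}, adding $O(D(4q+3)^{p(p+1)})$ variables and constraints gives a polytope $P$ with $\pi(P)=\conv(S^\epsilon_{\bar F})$.
\end{enumerate}
In both cases, parts (c) and (d) of Main Theorem~\ref{thm:main} continue to hold for the table used.
\end{proposition}

\begin{proof}
Let $T$ be the table, let $Q_\psi=\conv\{(z,T(\psi,z)):z\in Z^\epsilon\}$, and let $h_\psi$ be the support function of $Q_\psi$. The Minkowski sum $Q(\lambda)=\sum_\psi\lambda_\psi Q_\psi$ has support function $\sum_\psi\lambda_\psi h_\psi$. For a finite set $\cU\subseteq\R^{p+1}$ chosen below, add
\begin{equation}\label{eq:support}
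H_u=\sum_\psi\lambda_\psi h_\psi(u),\qquad\ip{u}{(z^d,L_d)}\le H_u\qquad(u\in\cU,\ d\in[D]).
\end{equation}
On each face $\cF_{\hat Z}$ we have $(z^d,L_d)\in Q(\lambda)$ by \eqref{eq:goal}, so no point of these faces is cut off. This gives the last claim and the inclusion $\conv(S_T^\epsilon)\subseteq\pi(P)$. Conversely, if $(z^d,L_d)\in Q(\lambda)$ for all $d$, then $(z,\phi,L)$ is a convex combination of points of the sets $\{\psi\}\times Q_\psi^D$, up to the order of the coordinates. It therefore lies in $\conv(S_T^\epsilon)$.

(a) Cut $[-\cL,\cL]^p$ into $(pq)^p$ equal cubes, and let $\cU$ consist of the vectors $(s,\pm1)$ with $s$ the center of a cube. Consider a point of $P$ and an index $d$. Since $z^d\in\conv(Z^\epsilon)$, linear programming duality gives
\begin{gather*}
\max\{t:(z^d,t)\in Q(\lambda)\}=\min_{s\in\R^p}g(s),\\
\text{where}\quad g(s)\doteq\sum_\psi\lambda_\psi\max_{z\in Z^\epsilon}\bigl(F(\psi,z)+\ip{s}{z-z^d}\bigr).
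\end{gather*}
If $s_i\ge\cL$, the inner maxima may be restricted to points whose coordinate $z_i$ is the largest grid value. Hence $g$ is nondecreasing in $s_i$ on this range. Likewise it is nonincreasing for $s_i\le-\cL$, so its minimum is attained in $[-\cL,\cL]^p$. Some center is at $1$-norm distance at most $\cL/q$ from the minimizer, and $g$ is $2$-Lipschitz in that norm. As \eqref{eq:support} implies $L_d\le g(s)$ for all centers $s$, we get $L_d\le\min g+\epsilon$. The same argument applied to $-F$ bounds $L_d$ from below. Thus changing $L_d$ by at most $\epsilon$ moves $(z^d,L_d)$ into $Q(\lambda)$.

(b) Measure $z$ in units of $2/q$ and losses in units of $\epsilon/2$. By \eqref{eq:range}, all differences of points $(z,\bar F(\psi,z))$ lie in $E=\{-2q-1,\dots,2q+1\}^{p+1}$. The hyperplanes orthogonal to the nonzero vectors of $E$ cut $\R^{p+1}$ into pointed cones, and every $h_\psi$ is linear on each cone. Let $\cU$ contain one generator of each extreme ray of these cones. The inequalities \eqref{eq:support} then imply the corresponding inequality for every $u\in\R^{p+1}$, so $(z^d,L_d)\in Q(\lambda)$. Each ray is orthogonal to $p$ linearly independent vectors of $E$, and hence $|\cU|\le2|E|^p$.
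\end{proof}

\begin{remark}
Even an exact projection with unrounded losses needs less than \eqref{eq:old}, although here our gain is small. Each $Q_\psi$ is the convex hull of $q^{p-1}$ polygons with at most $q$ vertices, one for each grid line in a fixed direction. Such a polygon has an extended formulation of size $O(q^{2/3})$ \cite{Shi}. Two applications of Balas' formulation for the convex hull of a union \cite{Bal} describe $\conv(S_F^\epsilon)$ with size $O(Dq^{N+p-1/3})$, for fixed $N$ and $p$. Attaching this description to $P_1$ does not change the projections of the faces $\cF_{\hat Z}$.
\end{remark}

\section{Lower bounds on the size of encodings}\label{sec:lower}

In this section $N\ge1$ and $p\ge2$ are fixed, $\Phi=[-1,1]^N$, $\cL=1$, and $\epsilon$ is sufficiently small. Constants may depend on $N$ and $p$. We count only facets, and we allow arbitrary real coefficients.

\begin{theorem}\label{thm:lower}
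There is a constant $C$ for which the following hold.
\begin{enumerate}[(a)]
\item Every $\epsilon$-encoding has at least $Dp\nu$ facets.
\item If $D\ge C\log^5q$, there is a $1$-Lipschitz $F$ all of whose $\epsilon$-encodings have $\Omega(q^N/\log^{2+5N/2}q)$ facets.
\item If $D\ge N+1$, there is a $1$-Lipschitz $F$ all of whose $\epsilon$-encodings have $\Omega(q^{(N+p)/3})$ facets.
\end{enumerate}
\end{theorem}

Part (a) is immediate: all faces $\cF_{\hat Z}$ are nonempty, so an encoding projects onto $[0,1]^{Dp\nu}$ and has dimension at least $Dp\nu$. We prove (b) and (c) in the next two subsections. Together with Main Theorem~\ref{thm:main} they give the following.

\begin{corollary}
The least number $a$ such that every $1$-Lipschitz $F$ has, for all $D$, an $\epsilon$-encoding of size $Dq^{a+o(1)}$ is $\max\{N,(N+p)/3\}$. If $N\ge p$ and $D\ge C\log^5q$, the worst-case size of a smallest $\epsilon$-encoding is $D+q^N$ up to a power of $\log q$.
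\end{corollary}

\subsection{A single face can be hard}

We first find a polytope of small dimension all of whose close approximations need almost one inequality per vertex.

\begin{lemma}\label{lem:signs}
Let $M\ge2$, $\Lambda\ge\max\{1,\ln M\}$, $\rho=(50\Lambda)^{-2}$ and $D_0=\lceil5\Lambda/\rho^2\rceil$. There is a set $V=-V\subseteq\{-1,1\}^{D_0}$ of $2M$ vectors with the following property. If a polytope with $r$ facets has a linear image $Q$ at Hausdorff distance at most $D_0^{-1/2}$ from $\conv(V)$, then $r+2D_0+1>\rho M/2$.
\end{lemma}

\begin{proof}
Draw $M$ independent uniform sign vectors. By Hoeffding's inequality, the probability that two of them have an inner product larger than $\rho D_0$ in absolute value is at most $M^2\exp(-\rho^2D_0/2)<1$. Fix vectors for which this does not happen, and let $V$ consist of them and their negatives. Then $\ip{v}{v'}\le\rho D_0$ for all distinct $v,v'\in V$.

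Let $c$ be a uniform sign vector. If $\|a\|_2\le\sigma$, the standard sub-Gaussian estimate gives $\Ex\exp(\ip ca^2/(4\sigma^2))\le\sqrt2$. By Jensen's inequality, any family of at most $M$ vectors $a_i$ with $\|a_i\|_2\le\sigma$ satisfies
\begin{equation}\label{eq:max}
\Ex\max_i\ip{c}{a_i}^2\le4\sigma^2\ln(\sqrt2M)\le8\sigma^2\Lambda.
\end{equation}
In particular, $\theta(c)\doteq\max_{v\in V}\ip cv+2\sqrt{D_0}$ satisfies $(\Ex\,\theta^2)^{1/2}\le5\sqrt{D_0\Lambda}$.

Suppose that $r+2D_0+1\le\rho M/2$. The set $Q'=Q+D_0^{-1/2}[-1,1]^{D_0}$ contains $V$ and has an extended formulation with $r+2D_0$ inequalities. For every sign vector $c$, the inequality $\ip{c}{\cdot}\le\theta(c)$ is valid for $Q'$. Fix a preimage of each $v\in V$. By Farkas' lemma, as in \cite{Yan},
\begin{equation}\label{eq:factor}
\theta(c)-\ip cv=\sum_{i\in I}u_i(c)\,\mu_i(v)\qquad\text{for all $c$ and all $v\in V$},
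\end{equation}
with $u_i,\mu_i\ge0$ and $|I|\le\rho M/2$. Here the $\mu_i$ are the slacks of the inequalities at the preimages, together with a constant function. Discard those that vanish identically and scale the others so that $\sum_v\mu_i(v)=1$. Since $V=-V$, summing \eqref{eq:factor} over $V$ gives $\sum_iu_i(c)=2M\theta(c)$.

Each $\mu_i$ exceeds $\rho$ at no more than $1/\rho$ points. Remove all these points and their negatives from $V$. The remaining set $V'=-V'$ has at least $M$ elements. The vectors $a_i\doteq\sum_{v\in V'}\mu_i(v)v$ satisfy
\[
\|a_i\|_2^2\le D_0\sum_{v\in V'}\mu_i(v)^2+\rho D_0\le2\rho D_0.
\]
Now multiply \eqref{eq:factor} by $-\ip cv$ and sum over $V'$. The terms with $\theta(c)$ cancel, and
\[
\sum_{v\in V'}\ip cv^2=-\sum_iu_i(c)\ip{c}{a_i}\le2M\theta(c)\max_i|\ip{c}{a_i}|.
\]
Taking expectations and using the Cauchy--Schwarz inequality and \eqref{eq:max}, we obtain
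\[
MD_0\le2M\cdot5\sqrt{D_0\Lambda}\cdot4\sqrt{\rho D_0\Lambda}=\tfrac45MD_0,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $\Lambda=N\ln q$, which determines $\rho$ and $D_0=\Theta(\log^5q)$, and choose $C$ so that $D\ge D_0$. Let $\tau=2\epsilon\sqrt{D_0}$ and $M=\lfloor\tau^{-N}/2\rfloor$. Then $M\le q^N$ and $M=\Omega(q^N/\log^{5N/2}q)$. Take $V$ from Lemma~\ref{lem:signs}.

For small $\epsilon$ we have $D_0\le1/\tau$. We can thus choose numbers $t_1,\dots,t_{D_0}\in[-1,1]$ and points $\phi_v\in\Phi$, $v\in V$, with pairwise distances at least $2\tau$ in each family. Define
\[
F(\phi,z)=\sum_{v\in V}\sum_{d=1}^{D_0}v_d\,\bigl(\tau-\|(\phi,z_1)-(\phi_v,t_d)\|_\infty\bigr)_+.
\]
The summands are $1$-Lipschitz and are nonzero on disjoint open cubes, so $F$ is $1$-Lipschitz.

Take a sample with $\hat z^d_1=t_d$ for $d\le D_0$. The first $D_0$ losses of $\phi$ form the vector $\sum_v(\tau-\|\phi-\phi_v\|_\infty)_+\,v$, in which at most one term is nonzero. The convex hull of these vectors is $\tau\conv(V)$. If an encoding has $r$ facets, then $\cF_{\hat Z}$ has at most $r$ facets, and its image under $(L_1,\dots,L_{D_0})/\tau$ is at distance at most $2\epsilon/\tau=D_0^{-1/2}$ from $\conv(V)$. Lemma~\ref{lem:signs} gives $r>\rho M/2-2D_0-1$, as required.
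\end{proof}

\subsection{The optimal values determine a large table}

We use Warren's bound \cite{War} in a form that follows from \cite{GJ}: $h$ polynomials of degree at most $\delta$ in $k$ real variables take at most $(8\mathrm e\delta h)^k$ sign patterns in $\{-,0,+\}^h$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $\tau=10(N+1)\epsilon$, and assume $\tau\le1/(2N)$. Choose grids $\Psi\subseteq\Phi$ with spacing $(4N+1)\tau$ and $Z_0\subseteq[0,1]^p$ with spacing $\tau$, such that $J\doteq|\Psi||Z_0|=\Omega(q^{N+p})$. For $i\in[N]$ and $t\in[-1,1]$ let $z^{i,t}=(-i/N,t,0,\dots,0)$. Given $\chi:\Psi\times Z_0\to\{0,1\}$, set
\begin{align*}
F_\chi(\phi,z^{i,t})&=|\phi_i-t|/(4N),\\
F_\chi(\phi,z)&=-\sum_{\psi\in\Psi}\chi(\psi,z)\,(\tau-\|\phi-\psi\|_\infty)_+\qquad(z\in Z_0).
\end{align*}
This function is $1$-Lipschitz for fixed $i$ and for fixed $z\in Z_0$. Values at different points of $Z_0$ differ by at most $\tau$. In all other cases the data points are at distance at least $1/N$, while the values lie in $[-\tau,1/(2N)]$. So $F_\chi$ is $1$-Lipschitz on its domain, and by McShane's theorem it has a $1$-Lipschitz extension to $\Phi\times[-1,1]^p$.

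For $(\psi,z)\in\Psi\times Z_0$ form a sample with $g=\lfloor D/(N+1)\rfloor\ge D/(2N+2)$ copies of $z$. Fill the rest with the points $z^{i,\psi_i}$, using each at least $g$ times. If $\chi(\psi,z)=1$, the average loss of $\psi$ is $-g\tau/D\le-5\epsilon$. If $\chi(\psi,z)=0$, then $F_\chi(\phi,z)$ is negative only when $\|\phi-\psi\|_\infty\ge4N\tau$. In this case the total loss of every $\phi$ is at least
\[
g\bigl(\|\phi-\psi\|_\infty/(4N)+F_\chi(\phi,z)\bigr)\ge0.
\]
Hence, in any encoding of $F_\chi$, we have $\chi(\psi,z)=1$ if and only if the face of this sample has a point with $\frac1D\sum_dL_d\le-3\epsilon$.

Suppose that every $F_\chi$ has an encoding with at most $r$ facets. By (a), $r\ge Dp\nu$. Such an encoding has dimension at most $r$, so it is an affine image of a set $\{\xi\in\R^r:A\xi\le a\}$ with $r$ inequalities. This system, together with the affine functions giving $b$ and $\frac1D\sum_dL_d$, is specified by at most $(2r+1)(r+1)$ real parameters.

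Each of the $J$ tests above asks whether a system of at most $3r+1$ inequalities in $\xi$ is feasible. A system is feasible if and only if one of its basic solutions is. By Cramer's rule, this is decided by the signs of the minors of its augmented matrix. There are at most $2^{4r+2}$ minors, and each is a polynomial of degree at most $r+1$ in the parameters. All $2^J$ outcomes of the tests occur, so
\[
2^J\le\bigl(8\mathrm e(r+1)J2^{4r+2}\bigr)^{(2r+1)(r+1)}.
\]
Therefore $J=O(r^2(r+\log J))$, and $r=\Omega(J^{1/3})$.
\end{proof}

\begin{remark}
The $2^J$ encodings in this proof are distinct, so one of them needs $\Omega(q^{N+p})$ bits to be written down. A term of this order must therefore remain in the description length, although it has disappeared from the number of variables and constraints.
\end{remark}

\begin{remark}
The lower bounds concern the class covered by \cite[Main Theorem 3.1]{BMP}, in which only the composite $F$ is assumed to be Lipschitz. Every function of $(\phi,z)$ is such a composite, since $f$ may be an arbitrary injection. If $f$ and $\ell$ must each be Lipschitz, we can let $F$ depend on $(\phi,x)$ only, make it the first output of $f$, and take $\ell(u,y)=u_1$. Then (b) is unchanged, and (c) holds with $n$ in place of $p$ when $n\ge2$.
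\end{remark}

\section{Halving the exponent for feed-forward neural networks}\label{sec:nn}

Common networks have more structure than Lipschitz continuity. Let $G$ be an acyclic network with $k$ layers and in-degree at most $\Delta$, where $\Delta\ge2$, and let $|G|$ be its number of nodes and arcs. Arcs may skip layers. Node computations are affine, and every weight and bias is $0$, $1$, or a coordinate of $\phi\in\Phi=[-1,1]^N$. Each coordinate is used at least once and may be shared. The activations are the identity, ReLU, Leaky ReLU, eLU or Tanh. The loss is the absolute, quadratic, hinge or soft-max cross entropy loss. These are the examples named in \cite{BMP}, and $\log\cL$ is polynomial in $|G|$ by \cite[Section 4]{BMP}.

\subsection{The loss as a difference of convex functions}

A \emph{$B$-decomposition} of $g:\Phi\to\R$ is a representation $g=g^+-g^-$ in which both parts are convex, $B$-Lipschitz and bounded by $B$ in absolute value.

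\begin{lemma}\label{lem:dc}
There is an integer $B=m^2\Delta^{O(k)}$ such that $F(\cdot,z)$ has a $B$-decomposition for every $z$. For rational $\phi$ and $z$, both parts can be evaluated within $2^{-t}$ in time polynomial in $|G|$, $t$ and the length of the input.
\end{lemma}

\begin{proof}
Decompositions can be added and scaled. For compositions we use a quantitative form of a rule from \cite{Har}. Let $g_1,\dots,g_s$ have $A$-decompositions, and let $\omega:\R^s\to\R$ be a convex function whose subgradients on $[-2A,2A]^s$ lie in $[-c,c]^s$. Put $\gamma=c\sum_j(g_j^++g_j^-)$. Then $\omega(g_1,\dots,g_s)+\gamma$ is a supremum of functions of the form
\[
\text{constant}+\sum_j\bigl((c+a_j)g_j^++(c-a_j)g_j^-\bigr),\qquad|a_j|\le c,
\]
so it is convex. Together with $\gamma$, it forms a $(4csA+|\omega(0)|)$-decomposition of $\omega(g_1,\dots,g_s)$.

Each activation is a difference of two convex $1$-Lipschitz functions that vanish at $0$. Indeed, all but Tanh are convex, and for Tanh we take as first part the function equal to $\tanh t$ for $t\le0$ and to $t$ for $t\ge0$. So an activation turns an $A$-decomposition into an $8A$-decomposition.

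Next let $a$ be a weight and let $g$ have an $A$-decomposition. The functions $a\pm g/A$ have $2$-decompositions, so their squares have $64$-decompositions. Hence
\[
ag=\tfrac A4\bigl((a+g/A)^2-(a-g/A)^2\bigr)
\]
has a $32A$-decomposition. One layer therefore replaces $A\ge1$ by $8(32\Delta A+1)\le264\Delta A$. The inputs are constants in $[-1,1]$, so the outputs have $A$-decompositions with $A=(264\Delta)^k$.

Each loss is convex or concave in the output $u$; note that the cross entropy equals $(\sum_iy_i)\ln\sum_j\exp(u_j)-\ip yu$. In each case the rule applies, to the loss or to its negative, with $s=m$, $c=O(m+A)$ and $|\omega(0)|=O(m^2)$. This gives the value of $B$.

The recursion consists of polynomially many elementary operations. Their values and Lipschitz constants are at most $2^{\poly(|G|)}$, so it suffices to carry them out with $t+\poly(|G|)$ bits.
\end{proof}

\subsection{A grid of mesh $\sqrt\epsilon$}

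A coarse grid need not contain a good solution. We show that solving one convex problem at each of its points produces one.

\begin{lemma}\label{lem:prox}
Let $R=R^+-R^-$ be a $B$-decomposition and let $0<\epsilon\le B$. Put $\eta=1/\lceil\sqrt{B/\epsilon}\rceil$, $\mu=B/N$ and $\cU=\{u\in\eta\mathbb Z^N:\|u\|_1\le2N\}$. For $u\in\cU$, let $\phi_u\in\Phi$ minimize
\[
R^+(\phi)+\tfrac\mu2\|\phi-u\|_2^2
\]
over $\Phi$ within $\epsilon/2$. Then $\min_uR(\phi_u)\le\min_\Phi R+\epsilon$, and $|\cU|\le(34\sqrt{B/\epsilon})^N$.
\end{lemma}

\begin{proof}
Let $\phi^*$ minimize $R$. The function $R^-$ extends to a convex $B$-Lipschitz function on $\R^N$, so it has a subgradient $s$ at $\phi^*$ with $\|s\|_1\le B$. Round the coordinates of $\phi^*+s/\mu$ toward zero to multiples of $\eta$. The result is a point $u=\phi^*+s/\mu+\zeta$ of $\cU$ with $\|\zeta\|_\infty\le\eta$. Up to an additive constant, the objective defining $\phi_u$ is
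\[
R^+(\phi)-\ip{s}{\phi-\phi^*}+\tfrac\mu2\|\phi-\phi^*-\zeta\|_2^2.
\]
Comparing its values at $\phi_u$ and $\phi^*$ gives
\[
R^+(\phi_u)-\ip{s}{\phi_u-\phi^*}\le R^+(\phi^*)+\tfrac12B\eta^2+\tfrac\epsilon2\le R^+(\phi^*)+\epsilon.
\]
Since $R^-(\phi_u)\ge R^-(\phi^*)+\ip{s}{\phi_u-\phi^*}$, it follows that $R(\phi_u)\le R(\phi^*)+\epsilon$. Finally, $|\cU|\le2^N\binom{2N/\eta+N}{N}\le(17/\eta)^N$ and $1/\eta\le2\sqrt{B/\epsilon}$.
\end{proof}

\begin{theorem}\label{thm:nn}
For these networks and $0<\epsilon\le1$ there is a data-independent polytope of size
\[
D\,\bigl(m\Delta^{O(k)}/\sqrt\epsilon\bigr)^{N}\poly(|G|,\log(2/\epsilon))
\]
with the following property. Substituting the digits of any sample gives a face, and at every vertex of this face that minimizes $\frac1D\sum_dL_d$, the vector $\phi$ solves \eqref{eq:erm} within $2\epsilon$. A solution of this accuracy can also be computed deterministically with the same number of operations.
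\end{theorem}

\begin{proof}
Use enough digits that rounding the data changes each loss by at most $\epsilon/4$. The average loss $R$ on the rounded sample has a $B$-decomposition, namely the average of those from Lemma~\ref{lem:dc}.

By the ellipsoid method \cite[Section 4.3]{GLS}, a convex function on $[-1,1]^N$ that is $B'$-Lipschitz, bounded by $B'$, and given by an oracle for its values to any requested precision, can be minimized within $\delta$ in deterministic oracle time polynomial in $N$ and $\log(2+B'/\delta)$. For the problems in Lemma~\ref{lem:prox}, an oracle call evaluates $D$ terms and adds them along a binary tree. Hence, for each $u\in\cU$, a Boolean circuit of size $D\poly(|G|,\log(2/\epsilon))$ computes two things from the digits of the sample: the point $\phi_u$, and a vector $L^u$ that approximates its $D$ losses on the rounded sample within $\epsilon/4$.

Turn these circuits into gadgets by Lemma~\ref{lem:gates}, add a vector $\lambda$ in the simplex on $\cU$, and compute $(\phi,L)=\sum_u\lambda_u(\phi_u,L^u)$ with one product per output bit. As in Main Theorem~\ref{thm:main}, the face of a sample is a simplex, and its vertices project to the points $(\phi_u,L^u)$. By Lemma~\ref{lem:prox}, an optimal vertex is within $\epsilon+2\cdot\epsilon/4$ of optimal for the rounded sample, and so within $2\epsilon$ for the original one. The size follows from the bound on $|\cU|$. Evaluating the circuits and keeping the best candidate gives the algorithm.
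\end{proof}

The faces in Theorem~\ref{thm:nn} contain only candidates chosen for the average loss. We do not claim that this polytope is an encoding in the sense of Definition~\ref{def:enc}.

\section{Conclusion and open questions}\label{sec:end}

The sample, the parameter grid and the data grid contribute additively to the size of a polytope that encodes all training problems. For Lipschitz architectures, the optimal exponent of $\cL/\epsilon$ in a bound that is linear in $D$ is $\max\{N,(N+n+m)/3\}$. When $N\ge n+m$ and $D\ge C\log^5q$, our upper and lower bounds agree in both $D$ and $\epsilon$ up to logarithmic factors.

Three questions remain. First, for $N<n+m$ our bounds agree when $D$ is a sufficiently large power of $\log q$ and when $D\ge q^{n+m}$, but not in between. Second, the lower bound $\tilde\Omega(q^N)$ uses the individual losses on a face. If only the optimal value of \eqref{eq:erm} is required, only the counting argument applies. Third, our hard instances are not standard networks, and we do not know whether the exponent $N/2$ in Theorem~\ref{thm:nn} can be lowered.

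\end{document}
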